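\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}{Construction}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\dk}{\mathsf{dk}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\topm}{\mathsf{top}}
\newcommand{\Model}{\mathbf{Model}}
\newcommand{\Cl}{\mathbf{Cl}}
\newcommand{\RR}{\mathbf{RandRecover}}
\newcommand{\Setup}{\mathbf{Setup}}
\newcommand{\Issue}{\mathbf{Issue}}
\newcommand{\Generate}{\mathbf{Generate}}
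\newcommand{\Detect}{\mathbf{Detect}}
\newcommand{\MD}{\mathbf{MasterDetect}}
\newcommand{\Budget}{\mathbf{Budget}}
\newcommand{\Gen}{\mathbf{Gen}}
\newcommand{\Enc}{\mathbf{Enc}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\Open}{\mathbf{Open}}
\newcommand{\Ch}{\mathbf{Ch}}
\newcommand{\Samp}{\mathbf{Samp}}
\newcommand{\PRC}{\mathbf{PRC}}

\title{\textbf{Attribute-based Undetectable Watermarking\\ with Inconsistent or Fragile Classifiers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribute-based watermarking lets a model provider issue detection keys that work only on outputs whose attributes satisfy a policy. Huang, Lee, Raffel and Tang introduced this notion and realized it under two assumptions on the classifier that assigns attributes. It must be \emph{consistent}, so that independent answers to one prompt almost always receive the same attribute, and \emph{robust}, so that small edits almost never change the attribute.

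We show that either assumption can be dropped, and we determine the cost of dropping both. For autoregressive models, robustness alone suffices, with the same primitives and the same two model calls. For arbitrary models, consistency alone suffices, given indistinguishability obfuscation, short zero-knowledge proofs, and pseudorandom codes that correct worst-case errors. With polynomially many attributes, say $K$, neither assumption is needed. Pseudorandom codes alone then give a scheme that resists any number of colluding detectors and makes $O(\kappa K)$ expected model calls, where $\kappa$ is the security parameter. Conversely, any scheme that uses the model as a black box needs about $K$ calls. For such schemes, the autoregressive condition and the corruption threshold in our first result are also necessary.
\end{abstract}

\section{Introduction}

Watermarks allow the provider of a generative model to recognize the model's outputs later. Early schemes biased the sampling of tokens~\cite{KGW}. Undetectable watermarks avoid any loss of quality, because no efficient party without the key can tell the marked model from the original~\cite{CGZ}. Pseudorandom codes (PRCs) make such watermarks survive a constant rate of errors~\cite{CG}, including errors chosen adaptively~\cite{AACDG} or with knowledge of the key~\cite{CGGMW}. Other work treats many users~\cite{CHS}, unforgeability~\cite{LSS}, and layered access to an embedded payload~\cite{CLXL}.

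A provider that delegates detection also wants to limit what the delegate can test. A medical journal, for instance, has reason to check medical manuscripts but no reason to scan its authors' other writing. Huang, Lee, Raffel and Tang~\cite{HLRT} formalized this as \emph{attribute-based watermarking}. A classifier gives each output an attribute $x$, and a key for a policy $f$ detects the watermark when $f(x)=1$ and reveals nothing about it otherwise. Their main theorem constructs such a scheme from PRCs and constrained pseudorandom functions (CPRFs), against an adversary who holds one key. We know of no other construction.

Their generator classifies a draft, derives a PRC key from the draft's attribute, and returns a second output marked with that key. Their detector finds the key by classifying the text it receives. Each step needs a strong assumption.

\begin{itemize}[leftmargin=*]
\item \textbf{Consistency.} The two outputs must have the same attribute, so the prompt must essentially determine the attribute. A request for an essay on any subject violates this. When the attributes differ, the provider misses its own watermark, and a key for the draft's attribute exposes an output that may lie outside its policy.
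\item \textbf{Robustness.} Editing must not change the attribute. Otherwise the detector derives the wrong key, and an edit that crosses a decision boundary defeats detection.
\end{itemize}

Classification errors are among the failure modes reported for the prototype in~\cite{HLRT}. We ask which of the two assumptions is needed. Our results are as follows (Theorems~\ref{thm:main} and~\ref{thm:lower}).

\begin{itemize}[leftmargin=*]
\item \textbf{Robustness alone suffices for autoregressive models.} If the classifier tolerates changes to a $\gamma$ fraction of tokens, the attribute is already settled when a $2\gamma$ fraction remains to be generated. We put the watermark there. The attribute may have arbitrary entropy.
\item \textbf{Consistency alone suffices under stronger cryptographic assumptions.} We build a PRC whose codewords carry their own attribute. A key for $f$ decodes a corrupted codeword when $f(x)=1$, without being told $x$, while all other codewords remain pseudorandom. Detection never runs the classifier.
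\item \textbf{Neither is needed for polynomially many attributes.} This scheme uses only a PRC, supports all policies, and resists unbounded collusion.
\item \textbf{Lower bounds.} With $T$ expected black-box model calls, the detection rate can be forced down to the total probability of the $\lceil T\rceil+1$ likeliest attributes. Hence both assumptions cannot be dropped for large attribute spaces. The same argument shows that the first result fails without autoregression and has an optimal corruption threshold.
\end{itemize}

In all our schemes, undetectability and soundness hold for \emph{every} classifier. Classifier errors affect only the miss rate. Keys may be requested adaptively, and prompts may depend on the keys.

Several ingredients are borrowed. Deriving one PRC key per attribute from a CPRF is the idea of~\cite{HLRT}. Rejection sampling is classical in steganography~\cite{HLvA} and is applied to semantic classes in~\cite{SemStamp}. An unmarked prefix seeds the watermark in~\cite{CGZ}. Our obfuscated decoder adapts the two-key technique of Naor and Yung~\cite{NY}, as used for functional encryption in~\cite{GGHRSW}. It also masks an ordinary code with a pad whose seed travels in a PRC, as in~\cite{CG}.

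\section{Preliminary}

The output length $n\ge\kappa$ and the lengths of prompts and attributes are polynomial in $\kappa$. We write $\dist$ for relative Hamming distance and $\negl$ for a negligible function of $\kappa$. Efficient adversaries are non-uniform, so negligible bounds are uniform over prompts of any given polynomial length. We use a pseudorandom generator $G$ and a pseudorandom function $F$ with $\kappa$-bit keys and whatever polynomial input and output lengths are needed. Both exist if PRCs do.

\subsection{Generative AI Models}

A model maps a prompt $\pi$, bits $r\in\zo^n$ and auxiliary coins $\omega$ to an output $y\in\Sigma^n$. It is \emph{autoregressive} if $\omega=(\omega_1,\dots,\omega_n)$ and each $y_i$ is an efficient function of $(\pi,y_{<i},r_i,\omega_i)$.

We embed the watermark in a \emph{window} made of the last $\ell$ positions. The full window $\ell=n$ is allowed for every model, and shorter windows for autoregressive models. We write $y=\Model(\pi;u,c,\omega)$, where $u$ contains all coins used before the window, $c\in\zo^\ell$ is the part of $r$ in the window, and $\omega$ contains the remaining coins. A \emph{completion} of $(\pi,u)$ is such an output with fresh uniform $c$ and $\omega$.

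\begin{definition}
A model has \emph{$(\delta,\tau)$-recovery} on a window if there is an efficient deterministic map $\RR:\Sigma^n\to\zo^\ell$ with the following property. For every prompt and efficient $\adv$, if $y=\Model(\pi;u,c,\omega)$ has uniform coins and $y'\gets\adv(y)$, then
\[\Pr[\dist(y',y)<\delta\ \wedge\ \dist(\RR(y'),c)\ge\tau]\le\negl.\]
\end{definition}

The assumption in~\cite{HLRT} is $(\delta,2\delta)$-recovery on the full window. As there, we consider only prompts with enough entropy for recovery to hold. By restriction, $(\delta,\rho)$-recovery on the full window gives $(\delta,\rho n/\ell)$-recovery on a window of length $\ell$.

\begin{definition}
A \emph{classifier} is an efficient deterministic map $\Cl:\Sigma^n\to\cX$. It is \emph{$\eta$-consistent} if, for every prompt, two independent outputs have the same attribute with probability at least $\eta$.

A \emph{$(\delta,\eps)$-hint} is an efficient deterministic map $\Lambda$ from outputs to lists of attributes such that, for every prompt and efficient $\adv$,
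\[\Pr_{y\gets\Model(\pi),\ y'\gets\adv(y)}[\dist(y',y)<\delta\ \wedge\ \Cl(y)\notin\Lambda(y')]\le\eps+\negl.\]
The classifier is \emph{$(\delta,\eps)$-robust} if $\Lambda(y)=\{\Cl(y)\}$ is a $(\delta,\eps)$-hint.
\end{definition}

\subsection{Pseudorandom Error-Correcting Codes}

A binary PRC consists of algorithms $(\Gen,\Enc,\Dec)$, with $\Dec$ deterministic. Under a random key $s$, an encoding oracle must be indistinguishable from an oracle that returns fresh uniform strings.

\begin{definition}[\cite{CG,AACDG}]
A \emph{$\tau$-robust PRC} carries no message and has two further properties. Every fixed word is accepted by $\Dec(s,\cdot)$ with negligible probability over $s$. An efficient adversary with an encoding oracle has negligible probability of finding a rejected word at distance less than $\tau$ from an oracle answer.
\end{definition}

Such codes exist for every constant $\tau<1/2$ under subexponential LPN~\cite{CG}, \cite[Theorem~1]{AACDG}.

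\begin{definition}
A \emph{perfect PRC} is a PRC with messages of $\Omega(L)$ bits, available for every polynomial block length $L\ge\kappa$, with the following property for a constant $\tau_*>0$. For all but a negligible fraction of keys $s$, every word at distance less than $\tau_*$ from any possible encoding of a message decodes to that message.
\end{definition}

This is a multi-bit form of the worst-case robustness of~\cite{CGGMW}. Lemma~\ref{lem:perfect} derives it from their permuted Reed--Solomon assumption.

\subsection{Constrained Pseudorandom Functions (CPRFs)}

A CPRF~\cite{BW} for a family $\cF$ of efficient policies $f:\cX\to\zo$ has a master key that assigns a value $k_x\in\zo^\kappa$ to each $x\in\cX$. With overwhelming probability, a constrained key for $f$ computes $k_x$ for all $x$ with $f(x)=1$. In any game, we call $x$ \emph{covered} if the adversary has received a key for a policy that accepts $x$.

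The CPRF is \emph{$q$-key secure} if $k_{x^*}$ is indistinguishable from uniform at an adversarially chosen $x^*$ that is never evaluated or covered. The adversary may request evaluations and up to $q$ constrained keys, adaptively and in any order. (The written definition in~\cite{HLRT} puts evaluations before the key query, but the proofs there also evaluate afterwards.)

\subsection{Obfuscation and Zero-Knowledge Proofs}

These tools are used only in Theorem~\ref{thm:main}(b). An \emph{indistinguishability obfuscator} (iO) preserves the function of a circuit and makes equivalent circuits of equal size indistinguishable~\cite{GGHRSW}.

A \emph{short NIZK} is a non-interactive proof system for NP with adaptive multi-theorem zero knowledge and two more properties. With overwhelming probability over the reference string, no false statement has an accepting proof. Proof length is bounded by a fixed polynomial in $\kappa$ and the witness length, whatever the statement. Such systems follow from NIZK proofs and fully homomorphic encryption~\cite{GGIPSS}. We also use Naor's statistically binding commitment~\cite{Naor}, with its first message fixed at setup.

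\section{Attribute-based Watermarking: Definition and Construction}

A scheme has the five algorithms of~\cite{HLRT}: $\Setup(1^\kappa)\to\msk$, $\Issue(\msk,f)\to\dk_f$, $\Generate(\msk,\pi)\to y$, and deterministic detectors $\Detect(\dk_f,y)\in\zo$ and $\MD(\msk,y)$. We let $\MD$ return the \emph{set} of attributes under which $y$ is marked. The empty set means that $y$ is unmarked.

Scope must refer to the attribute that an output had when it was generated. Otherwise a detector could edit a text until a fragile classifier placed it inside the detector's policy. In the games below, an efficient adversary has a $\Generate$ oracle and may call $\Issue$ up to $q$ times.

\begin{definition}[Consistency]
For every $f$, with overwhelming probability over $\msk$ and $\dk_f$, the following holds for all $y$: $\Detect(\dk_f,y)=1$ if and only if $f(x)=1$ for some $x\in\MD(\msk,y)$.
\end{definition}

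Robustness says that the original attribute can be recovered from an edited output. By consistency, every honest detector authorized for that attribute then succeeds as well.

\begin{definition}[Adaptive Robustness]
Let $y_j$ be the $j$th generated output, let $x_j=\Cl(y_j)$, and let $y^*$ be the adversary's final output. The scheme is \emph{$\delta$-robust with error $\beta$} if, for every $j$,
\[\Pr[x_j\text{ is never covered},\ \dist(y^*,y_j)<\delta,\ x_j\notin\MD(\msk,y^*)]\le\beta+\negl.\]
\end{definition}

Outside the adversary's policies, outputs should look like those of the original model.

\begin{definition}[Undetectability]
The adversary also has a challenge oracle and must have negligible advantage in distinguishing two worlds. In world $0$, the oracle answers $\pi$ with $\Generate(\msk,\pi)$. In world $1$, it samples $y\gets\Model(\pi)$ and returns $y$ if $\Cl(y)$ is uncovered. Otherwise it returns a sample of $\Generate(\msk,\pi)$ conditioned on having a covered attribute, or $\bot$ if that event is impossible. In both worlds, once a challenge answer has an uncovered attribute, $\Issue$ refuses policies that accept that attribute.
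\end{definition}

Finally, keys and outputs for some attributes should not help to forge marks for others.

\begin{definition}[Soundness]
With overwhelming probability, every attribute in $\MD(\msk,y^*)$ is either covered or the attribute of a generated output.
\end{definition}

\paragraph{Relation to the original definitions.}
When $\MD(\msk,y)\subseteq\{\Cl(y)\}$, our consistency and soundness imply those of~\cite{HLRT}. Our robustness follows the verbal description there. The displayed condition there tests $\Cl(y^*)$ in place of $x_j$, which is the same whenever the edit preserves the attribute.

The undetectability game of~\cite{HLRT} omits the conditioning. Let $a$ be the probability that the model's output is uncovered. For our scheme the omission changes an answer by statistical distance $a(1-a)\le(1-\eta)/2$, so the games agree for consistent classifiers. In general the conditioning is necessary. If $a=1/2$ and $\Generate$ preserves this probability, the unconditioned oracle returns uncovered outputs with probability $3/4$.

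\subsection{Construction}

We separate the cryptography from the sampling through the following interface.

\begin{definition}
An \emph{attribute code} of length $\ell$ and radius $\tau$ has algorithms $\Setup$, $\Issue$, $\Enc(\msk,x)\in\zo^\ell$ and $\Open$. The last is deterministic, takes a master or issued key, a word $z$ and a list $\Lambda$, and returns a set of attributes. We require the following against efficient adversaries with an $\Enc$ oracle and $q$ calls to $\Issue$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item For every $f$, with overwhelming probability, $\Open(\dk_f,z,\Lambda)=\{x\in\Open(\msk,z,\Lambda):f(x)=1\}$ for all $z$ and $\Lambda$.
\item Add an oracle $\Ch(x)$ that takes only uncovered $x$, after which $\Issue$ refuses policies that accept $x$. Answering with $\Enc(\msk,x)$ is indistinguishable from answering with fresh uniform strings.
\item It is infeasible to output $(x,z,\Lambda)$ such that $x\in\Lambda$ is uncovered, $z$ is at distance less than $\tau$ from an answer to $\Enc(x)$, and $x\notin\Open(\msk,z,\Lambda)$.
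\item It is infeasible to output $(z,\Lambda)$ such that $\Open(\msk,z,\Lambda)$ contains an attribute that was neither covered nor queried to $\Enc$.
\end{enumerate}
The code is \emph{hint-free} if $\Open$ ignores $\Lambda$. Then (A3) holds without the condition $x\in\Lambda$.
\end{definition}

The generator fixes the attribute using true randomness and then looks for a marked output with that same attribute. The number of attempts is set by a procedure $\Budget$ that uses no keys. Its running time and its output must have polynomially bounded expectation.

\begin{construction}\label{con:wm}
Take a window of length $\ell$, an attribute code of length $\ell$, and a hint $\Lambda$ unless the code is hint-free. Use the code's $\Setup$ and $\Issue$.
\begin{itemize}[leftmargin=*]
\item[-] $\Generate(\msk,\pi)$:
\begin{enumerate}
\item Sample $u$ and a completion $y^{(0)}$ of $(\pi,u)$. Set $x=\Cl(y^{(0)})$.
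\item Sample $N\gets\Budget(\pi,u,x)$.
\item Repeat $N$ times: sample $c\gets\Enc(\msk,x)$ and fresh $\omega$, compute $y=\Model(\pi;u,c,\omega)$, and return $y$ if $\Cl(y)=x$.
\item Return $y^{(0)}$.
\end{enumerate}
\item[-] $\MD(\msk,y)$: Return $\Open(\msk,\RR(y),\Lambda(y))$.
\item[-] $\Detect(\dk_f,y)$: Return $1$ if and only if $\Open(\dk_f,\RR(y),\Lambda(y))\ne\emptyset$.
\end{itemize}
\end{construction}

The returned attribute has exactly the model's distribution, for every key and prompt, and no other attribute is encoded along the way. This is why prompts may depend on issued keys.

Our first attribute code is implicit in~\cite{HLRT}.

\begin{construction}\label{con:hint}
Take a CPRF and a $\tau$-robust PRC. The keys are those of the CPRF. Put $s_x=\PRC.\Gen(G(k_x))$ and $\Enc(\msk,x)=\PRC.\Enc(s_x)$. The algorithm $\Open$ returns those $x\in\Lambda$ for which $\PRC.\Dec(s_x,z)$ accepts. With $\dk_f$, it tries only those with $f(x)=1$.
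\end{construction}

A hint-free code must transport $x$ under a PRC key shared by all attributes. Every detector needs to use this key, yet no detector may learn it. We therefore send $x$ twice, under independent keys, and obfuscate a decoder that knows only one of them. A masked third block lets the decoder verify that the other key would have given the same answer. The proof in that block must be short, so that each of the first two blocks occupies a constant fraction of the word.

\begin{construction}\label{con:free}
Take a CPRF, iO, a short NIZK and a perfect PRC of length $L=\lfloor\ell/A\rfloor$. The constant $A$ is large enough that there is an efficient code $E:\zo^{3L}\to\zo^{\ell-2L}$ correcting a constant fraction $\tau_E$ of errors.
\begin{itemize}[leftmargin=*]
\item[-] $\Setup$: Sample a CPRF key. For $b\in\zo$, sample $a_b\in\zo^\kappa$ and a uniform string $R_b$, and set $s_b=\PRC.\Gen(G(a_b)\oplus R_b)$. Let $\pp$ contain $R_0,R_1$, commitments to $a_0,a_1$, and a reference string. The master key contains all of this and the openings.
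\item[-] $\Enc(\msk,x)$:
\begin{enumerate}
\item Sample $t,e_0,e_1\in\zo^\kappa$ and set $c^b=\PRC.\Enc(s_b,(x,t);G(e_b))$.
\item Compute a proof $\zeta$ for the statement $(\pp,x,t,c^0,c^1)$, which asserts that both $c^b$ are formed in this way from the committed seeds. The witness is the two openings and $e_0,e_1$.
\item Parse $F_{k_x}(t)$ as $(P,\sigma)\in\zo^{\ell-2L}\times\zo^\kappa$.
\item Output $(c^0,\ c^1,\ E(c^0,c^1,\zeta,\sigma)\oplus P)$.
\end{enumerate}
\item[-] $\Issue(\msk,f)$: Sample a constrained key for $f$ and output an obfuscation of $D_0$. The circuits $D_0,D_1$ are padded to equal size. The circuit $D_b$ contains $f$, the constrained key, $\pp$ and $s_b$, and acts on $(z^0,z^1,z^2)$ as follows.
\begin{enumerate}
\item Compute $(x,t)=\PRC.\Dec(s_b,z^b)$. Output $\emptyset$ if this fails or $f(x)=0$.
\item Compute $(P,\sigma)=F_{k_x}(t)$ and decode $z^2\oplus P$ to $(c^0,c^1,\zeta,\sigma')$.
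\item Output $\{x\}$ if $\sigma'=\sigma$, the proof $\zeta$ verifies for $(\pp,x,t,c^0,c^1)$, and $\dist(z^i,c^i)<\tau_*$ for both $i\in\zo$. Otherwise output $\emptyset$.
\end{enumerate}
\item[-] $\Open$: With $\dk_f$, run the obfuscated circuit. With $\msk$, run $D_0$ with $f\equiv1$ and the CPRF master key.
\end{itemize}
The witness length does not depend on $L$. Hence, once $\ell$ exceeds a fixed polynomial in $\kappa$ and the attribute length, $(x,t)$ fits in a PRC message and $(c^0,c^1,\zeta,\sigma)$ can be padded to $3L$ bits.
\end{construction}

We can now state the main result. It is proved in Appendices~\ref{app:wm}--\ref{app:main}.

\begin{theorem}\label{thm:main}
In each of the following settings, Construction~\ref{con:wm} can be instantiated to be consistent, undetectable, sound, and $\delta$-robust with error $\beta$, against $q$ adaptively chosen keys.
\begin{enumerate}[label=(\alph*),leftmargin=*]
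\item \textbf{Without consistency.} The model is autoregressive and the classifier is $(\gamma,\eps)$-robust, for constants $0<\delta\le\gamma\le1/2$. The model has $(\delta,\tau)$-recovery on the window of length $\ell=2\lceil\gamma n\rceil-2$. There are a $\tau$-robust PRC of length $\ell$ and a $q$-key CPRF. Then $\beta=3\eps$, with two model calls.
\item \textbf{Without robustness.} The classifier is $\eta$-consistent. There are a $q$-key CPRF, iO, a short NIZK and a perfect PRC. The model has $(\delta,\tau_0)$-recovery on the full window and $n\ge n_0$, for a constant $\tau_0>0$ and a polynomial $n_0$ that depend only on these primitives and the attribute length. Then $\beta=1-\eta$, with two model calls.
\item \textbf{Without either.} The classifier is arbitrary and $K=|\cX|$ is polynomial. The model has $(\delta,\tau)$-recovery on the full window, and there is a $\tau$-robust PRC of length $n$. Then all policies are supported, $q$ is unbounded, and $\beta=0$, with at most $2\kappa K+1$ expected model calls. Alternatively, for any polynomial $M$, one gets $\beta=K/(eM)$ with at most $M+1$ calls, and at most $K+1+\negl$ expected calls on any fixed prompt.
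\item \textbf{With both.} The classifier is $\eta$-consistent and $(\delta,\eps)$-robust. The model has $(\delta,\tau)$-recovery on the full window. There are a $\tau$-robust PRC of length $n$ and a $q$-key CPRF. Then $\beta=1-\eta+\eps$, with two model calls.
\end{enumerate}
The hypotheses on the classifier and on recovery are used only for robustness.
\end{theorem}

Part (d) with $q=1$, $\tau=2\delta$ and negligible $\eps$ and $1-\eta$ is the setting of~\cite{HLRT}. In part (a), suppose the model has $(\delta,\rho)$-recovery on the full window for a constant $\rho<\gamma$. Then $\rho n/\ell\to\rho/(2\gamma)<1/2$, so the LPN-based PRC applies. Under the recovery assumption of~\cite{HLRT}, this covers every $\delta<\gamma/2$. When $\rho=\delta$, it covers every $\delta<\gamma$.

\section{Lower Bounds}

We now give every algorithm access to a random oracle $H$ that defines the model. A model call reveals one value of $H$, so we count queries to $H$. Probabilities include the choice of $H$, and non-uniform advice is independent of $H$. The scheme may use any cryptography.

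Let $p$ be an efficiently samplable distribution on $\cX$, and let $\topm_J(p)$ be the total mass of its $J$ likeliest attributes. Let $H:\zo^\kappa\times\zo^m\to\cX$ have independent values with distribution $p$. On a prompt $\pi\in\zo^\kappa$ and bits $r$, the model $\Model_{m,h}$ outputs
\[y_i=\begin{cases}(r_i,\bot)&i\le n-h,\\ (r_i,H(\pi,r_{\le m}))&i>n-h.\end{cases}\]
The classifier takes the plurality of the second components of the last $h$ tokens. It is $(h/2n,0)$-robust. The model has $(\delta,\delta)$-recovery for every $\delta$, and it is autoregressive if $m\le n-h+1$.

\begin{theorem}\label{thm:lower}
Let $\cF$ have polynomial size, and suppose that any two attributes are distinguished by some policy in $\cF$. Consider a scheme for $\Model_{m,h}$ that is consistent, undetectable, sound, and $\delta$-robust with error $\beta$, against one key. If $\Generate$ makes at most $T$ expected queries, for a polynomial $T$, then
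\[\beta\ \ge\ 1-\topm_{\lceil T\rceil+1}(p)-\negl\]
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $m=n$, $h=1$ and $\delta>0$. Here the model is autoregressive.
\item $m=h=n$ and $\delta>0$. Here the classifier is $(1/2,0)$-robust.
\item $h=\lceil2\gamma n\rceil$ and $m=n-h$, for constants $0<\gamma<1/2$ and $\delta>\gamma$. Here the model is autoregressive and the classifier is $(\gamma,0)$-robust.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\paragraph{Consequences.}
If $p$ is uniform on polynomially many attributes $K$, then $T\ge(1-\beta)K-2-\negl$. This nearly matches the $K+1$ calls in Theorem~\ref{thm:main}(c) for small inverse-polynomial error. It is within a factor $O(\kappa)$ for negligible error.

If $p$ is uniform on $\zo^\kappa$ and each policy tests one bit, every efficient scheme has $\beta\ge1-\negl$. Case (i) then rules out dropping both assumptions. Case (ii) shows that Theorem~\ref{thm:main}(a) does not extend to general models. Case (iii) shows that its threshold is sharp: for that model every $\delta<\gamma$ is achievable, and no $\delta>\gamma$ is.

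\paragraph{Limitations.}
Theorem~\ref{thm:main}(b) is a feasibility result. Its constant $\tau_0$ is small, and its assumptions are stronger than those of~\cite{HLRT}. In particular, the assumption behind our perfect PRC is recent. Theorem~\ref{thm:lower} does not exclude schemes that use the model's code. As in~\cite{HLRT}, we treat substitutions only, prove robustness for attributes outside the adversary's policies, and do not show the adversary the generator's running time. We report no experiments.

\appendix
\section{Theoretical Proofs}

\subsection{From Attribute Codes to Watermarks}\label{app:wm}

Fix an attribute code of radius $\tau$. Call a run of $\Generate$ \emph{ideal} if step 3 uses fresh uniform strings $c$. Let $\mu$ bound, over all prompts, the probability that an ideal run reaches step 4.

The returned attribute is always that of $y^{(0)}$. World $1$ of the undetectability game therefore has an equivalent description: run step 1, return $y^{(0)}$ if $x$ is uncovered, and otherwise continue $\Generate$.

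We may assume that $\Generate$ runs in strict polynomial time. To see this, let the polynomial $B$ bound the expected sum of $N$ and the running time of $\Budget$. Set $N=0$ whenever either exceeds a polynomial $M$. By Markov's inequality, this alters a query with probability at most $B/M$, for every key and prompt. It changes $\mu$, and every probability in a game with $Q$ queries, by at most $QB/M$. Since $M$ is an arbitrary polynomial, the bounds below transfer to the untruncated scheme.

\begin{lemma}\label{lem:resample}
In an ideal run, the coins $(u,c,\omega)$ of the returned output are uniform.
\end{lemma}
\begin{proof}
Condition on $u$, $x$ and $N$, and let $S$ be the set of pairs $(c,\omega)$ that give attribute $x$. The coins of $y^{(0)}$ are uniform on $S$ and independent of the trials. Conditioned on being the first trial to land in $S$, any trial is also uniform on $S$. So, given $(u,x)$, the returned coins have the same distribution as those of $y^{(0)}$.
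\end{proof}

\begin{lemma}\label{lem:cons}
Construction~\ref{con:wm} is consistent.
\end{lemma}
\begin{proof}
Both detectors pass the same word and list to $\Open$. Apply (A1).
\end{proof}

\begin{lemma}\label{lem:rob}
Suppose that the model has $(\delta,\tau)$-recovery and that $\Lambda$ is a $(\delta,\eps)$-hint. Then Construction~\ref{con:wm} is $\delta$-robust with error $\mu+\eps$. For a hint-free code, no hint is needed and the error is $\mu$.
\end{lemma}
\begin{proof}
Fix $j$, and let $c$ be the window bits used for $y_j$. Let $\mathsf{Bad}$ be the event that $x_j$ is never covered, $\dist(y^*,y_j)<\delta$, and at least one of the following holds:
\begin{enumerate}[label=(\arabic*)]
\item query $j$ reached step 4;
\item $x_j\notin\Lambda(y^*)$ (omit this for a hint-free code);
\item $\dist(\RR(y^*),c)\ge\tau$.
\end{enumerate}
If the adversary wins at $j$ and $\mathsf{Bad}$ fails, then $(x_j,\RR(y^*),\Lambda(y^*))$ violates (A3). It remains to bound $\Pr[\mathsf{Bad}]$.

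A distinguisher for (A2) simulates the game, using $\Ch$ in query $j$ and $\Enc$ in all other queries. It stops with output $0$ if $x_j$ is already covered or a key covering it is requested. Otherwise it outputs the indicator of $\mathsf{Bad}$, which it can compute. With real answers, it accepts with probability $\Pr[\mathsf{Bad}]$.

With uniform answers, its acceptance probability is the probability of $\mathsf{Bad}$ in the game in which query $j$ is an ideal run. In that game, fix the keys and the history up to and including the $j$th prompt. Event (1) has probability at most $\mu$. By Lemma~\ref{lem:resample}, $y_j$ is a model output with uniform coins. The rest of the game is an efficient map from $y_j$ to $y^*$ that receives nothing else from query $j$. So, jointly with $\dist(y^*,y_j)<\delta$, event (2) has probability at most $\eps+\negl$ and event (3) has negligible probability. By (A2), $\Pr[\mathsf{Bad}]\le\mu+\eps+\negl$.
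\end{proof}

\begin{lemma}
Construction~\ref{con:wm} is undetectable.
\end{lemma}
\begin{proof}
A distinguisher for (A2) simulates the game and enforces its rule for refusing keys. On a challenge prompt it runs $\Generate$, using $\Ch(x)$ in step 3 if $x$ is uncovered and $\Enc(x)$ otherwise. It answers ordinary queries using $\Enc$. Real $\Ch$ answers give exactly world $0$. With uniform answers, Lemma~\ref{lem:resample} shows that for each uncovered $x$ the returned output has the distribution of $y^{(0)}$ given $x$. This is exactly world $1$.
\end{proof}

\begin{lemma}\label{lem:sound}
Construction~\ref{con:wm} is sound.
\end{lemma}
\begin{proof}
$\Generate$ calls $\Enc$ only on the attribute of the output it returns. So if $y^*$ violates soundness, then $(\RR(y^*),\Lambda(y^*))$ violates (A4).
\end{proof}

\subsection{The Two Attribute Codes}

\begin{lemma}\label{lem:iso}
Consider an efficient experiment that uses a $q$-key CPRF only through values $k_x$ and at most $q$ constrained keys. Let $x_i$ be the $i$th distinct attribute it evaluates. Suppose it outputs $0$ whenever $x_i$ is undefined or is covered at any time. Then replacing $k_{x_i}$ by a uniform string changes its acceptance probability negligibly.
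\end{lemma}
\begin{proof}
Use $x_i$ as the CPRF challenge and obtain the other values by evaluation queries. Stop with output $0$ if $x_i$ is already covered, or just before requesting a key that covers it.
\end{proof}

\begin{lemma}\label{lem:samp}
Let $\Samp(k)$ be an efficient sampler whose repeated outputs are pseudorandom when $k$ is uniform. Then (A2) holds if $\Issue$ returns constrained keys and $\Enc(\msk,x)=\Samp(k_x)$.
\end{lemma}
\begin{proof}
Order the attributes by their first appearance in an $\Enc$ or $\Ch$ query, and evaluate $k_x$ at that time. In game $i$, the $\Ch$ answers for the first $i$ attributes are uniform and all other answers are real. It suffices to compare games $i-1$ and $i$.

These games are identical until $\Ch$ answers a query on $x_i$. The difference of their acceptance probabilities is therefore unchanged if both output $0$ when no such query occurs. When it does occur, $x_i$ is never covered. By Lemma~\ref{lem:iso}, we may make $k_{x_i}$ uniform in both games. We may then replace every output of $\Samp(k_{x_i})$ by a uniform string, after which the games coincide.
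\end{proof}

\begin{lemma}
Construction~\ref{con:hint} is an attribute code of radius $\tau$.
\end{lemma}
\begin{proof}
Property (A1) is CPRF correctness. Property (A2) is Lemma~\ref{lem:samp} with $\Samp(k)=\PRC.\Enc(\PRC.\Gen(G(k)))$.

For (A3), take a union bound over the index $i$ of the offending attribute. By Lemma~\ref{lem:iso} and the security of $G$, we may treat $s_{x_i}$ as a fresh PRC key. The adversary sees this key only through encodings, so PRC robustness applies.

For (A4), take a union bound over the position of the offending attribute in $\Lambda$ and over its index. Its key is first evaluated after $z$ is chosen. The same replacement makes that key fresh and independent of $z$, so it accepts $z$ with negligible probability.
\end{proof}

\begin{lemma}
Construction~\ref{con:free} is a hint-free attribute code of some constant radius $\tau_0>0$.
\end{lemma}
\begin{proof}
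Call the setup \emph{good} if the commitments are binding, no false statement has a proof, and both $s_0$ and $s_1$ decode perfectly. The shifts $R_b$ give each $s_b$ the distribution of an honest key, so the setup is good with overwhelming probability.

Property (A1) follows from the correctness of iO and of the CPRF.

For (A3), choose a constant $\tau_0>0$ with $\tau_0\ell\le\min\{\tau_*L,\ \tau_E(\ell-2L)\}$. With fewer than $\tau_0\ell$ errors, each block is within its decoding radius. The decoder recovers $(x,t)$ and then $(c^0,c^1,\zeta,\sigma)$, and all checks pass.

For (A4), the only attribute that can be returned is the $x$ in $(x,t)=\PRC.\Dec(s_0,z^0)$. If it was never covered or encoded, then $k_x$ is first evaluated after $z$ is chosen. Take a union bound over its index. By Lemma~\ref{lem:iso} and the security of $F$, we may make $(P,\sigma)$ uniform and independent of $z$. Since $\sigma'$ depends only on $z^2$ and $P$, the check $\sigma'=\sigma$ passes with probability at most $2^{-\kappa}$.

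For (A2), we first show that \emph{$D_0$ and $D_1$ are equivalent for every good setup}. Suppose $D_b$ outputs $\{x\}$ after decoding $(x,t)$. The verified statement is true. By binding, $c^{1-b}$ is an encoding of $(x,t)$ under $s_{1-b}$. The circuit has checked that $\dist(z^{1-b},c^{1-b})<\tau_*$, so $\PRC.\Dec(s_{1-b},z^{1-b})=(x,t)$. Thus $D_{1-b}$ obtains the same pair in step 1, and the remaining steps are identical. This holds for both values of $b$, so the circuits agree on every input.

Now consider the adversary's acceptance probability in the following games.
\begin{itemize}[leftmargin=*]
\item $p_0$: The $\Ch$ answers are real.

\item $p_1$: Each $\Ch$ answer uses a fresh uniform $(t,P,\sigma)$. Apply Lemma~\ref{lem:samp} to $\Samp(k)=(t,F_k(t))$ with uniform $t$. The reduction samples all other secrets itself and builds the obfuscated circuits from the constrained keys it receives. Hence $|p_0-p_1|\le\negl$. The third block of a $\Ch$ answer is now uniform and independent of everything else, so we sample it directly and compute no proof for it.

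\item $p_2$: In addition, $c^1$ is uniform in each $\Ch$ answer. Apply the following four changes to both game 1 and game 2.
\begin{enumerate}
\item Simulate the reference string and all proofs, by zero knowledge. The openings are no longer used.
\item Commit to $0^\kappa$ in place of $a_1$, by hiding.
\item The seed $a_1$ and each seed $e_1$ now appear only as inputs to $G$. Replace their images by uniform strings.
\item The issued circuits contain $s_0$ but not $s_1$. So $s_1$ is now a fresh key used only for encoding. Replace all its encodings, in both $\Enc$ and $\Ch$ answers, by uniform strings.
\end{enumerate}
Each change is indistinguishable, and the two resulting games are identical. Hence $|p_1-p_2|\le\negl$.

\item $p_3$: As in game 2, with the real setup and real proofs, but every issued key is an obfuscation of $D_1$. The equivalence above and a hybrid over the keys give $|p_2-p_3|\le\negl$.

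\item $p_4$: In addition, $c^0$ is uniform in each $\Ch$ answer. The issued circuits no longer contain $s_0$. The four changes above, with the indices exchanged, give $|p_3-p_4|\le\negl$.

\item $p_5$: The issued keys are again obfuscations of $D_0$. As before, $|p_4-p_5|\le\negl$.
\end{itemize}
The last game has real keys, real $\Enc$ answers and uniform $\Ch$ answers. This proves (A2).
\end{proof}

We next instantiate the perfect PRC, following the list-recovery approach of~\cite{CGGMW}. Let $Q=2^s$ be polynomially related to $\kappa$. Consider the Reed--Solomon code over $\mathbb F_Q$ with length $Q-1$ and dimension $d=\lceil Q^{1/5}\rceil$. Let $\Phi$ permute the coordinates at random and apply an independent random bijection $\mathbb F_Q\to\zo^s$ to each coordinate. A \emph{sample} is $\Phi(a)$ for a uniform codeword $a$, with each block independently replaced by a uniform block with probability $1/200$. The \emph{permuted Reed--Solomon assumption} says that polynomially many samples under one secret $\Phi$ are pseudorandom. This is \cite[Definition~3.1]{CGGMW} for this code; compare Conjecture~3.2 there.

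\begin{lemma}\label{lem:perfect}
Under the permuted Reed--Solomon assumption, perfect PRCs exist.
\end{lemma}
\begin{proof}
The key is $\Phi$ together with a key $k$ for $F$. To encode a message $v$, draw a sample with underlying codeword $a$, omitting the noise if it would touch more than a $1/100$ fraction of the blocks. Append $E'(v)\oplus F_k(a)$, where $E'$ is an efficient code of length $s(Q-1)$ with constant rate and constant decoding radius.

The noise is omitted with negligible probability, and the codewords $a$ are distinct with overwhelming probability. By the security of $F$, the second halves can be replaced by independent uniform strings. The first halves are then pseudorandom by assumption.

Two distinct codewords differ in at least $Q-d$ coordinates. At each of these, their images are an independent uniform pair of distinct blocks, with expected relative distance at least $1/2$. Apply Hoeffding's inequality and a union bound over at most $Q^{2d}=e^{o(Q)}$ pairs. Except with probability $e^{-\Omega(Q)}$, all images under $\Phi$ are at relative bit distance at least $1/4$ from each other. Fix such a key.

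Suppose the first half suffers at most a $1/100$ fraction of bit errors. It is then within $1/50$ of $\Phi(a)$, so at least $3/5$ of its blocks are within $1/20$ of their true values. For each coordinate, list the symbols whose images are that close to the received block. Each list has size at most $Q^{0.29}$, since the binary entropy of $1/20$ is below $0.29$. Given $W$ points, the algorithm of~\cite{GS} efficiently finds all polynomials of degree less than $d$ through more than $\sqrt{dW}$ of them. Here $\sqrt{dW}=O(Q^{0.745})$, so it finds $a$. Among the candidates, $a$ is the unique one whose image is within $1/50$ of the received half. We then remove $F_k(a)$ and decode $E'$.

For a general length $L$, take the largest $Q$ that fits and pad with uniform bits. This costs a constant factor in rate and radius.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:mid}
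Let the model be autoregressive, let the classifier be $(\gamma,\eps)$-robust with $\gamma\le1/2$, and let $\ell=2\lceil\gamma n\rceil-2$. For uniform $u$, two independent completions of $(\pi,u)$ have different attributes with probability at most $2\eps+\negl$.
\end{lemma}
\begin{proof}
Call the completions $y$ and $y'$. They agree before the window. Let $z$ follow $y$ through the first half of the window and follow $y'$ on the second half. Since $\ell/2<\gamma n$, the word $z$ is at distance less than $\gamma$ from both.

The output $y$ is distributed as $\Model(\pi)$. Given $y$, with $\pi$ as advice, an adversary can sample $y'$ with the correct joint distribution by continuing the first $n-\ell$ tokens of $y$. It can then output $z$. Hence $\Pr[\Cl(z)\ne\Cl(y)]\le\eps+\negl$. Likewise, an adversary given $y'$ can sample $y$ and output $z$, so $\Pr[\Cl(z)\ne\Cl(y')]\le\eps+\negl$. A union bound finishes the proof.
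\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:cons}--\ref{lem:sound}, it suffices to choose a code, a hint and a budget, and to bound $\mu$.

(a) Use Construction~\ref{con:hint}, the hint $\{\Cl(y)\}$ and $N=1$. Lemma~\ref{lem:mid} gives $\mu\le2\eps+\negl$. Since $\delta\le\gamma$, the hint has error $\eps$.

(b) Use Construction~\ref{con:free} with $\ell=n$ and $N=1$. Then $\mu\le1-\eta$.

(d) Use Construction~\ref{con:hint} with $\ell=n$, the hint $\{\Cl(y)\}$ and $N=1$. Again $\mu\le1-\eta$.

(c) Use Construction~\ref{con:hint} with $\ell=n$ and the error-free hint $\Lambda(y)=\cX$. For the CPRF, take a table of $K$ independent uniform strings, and let a constrained key consist of the entries its policy accepts. This is perfectly secure for any number of keys. Let $p_x$ be the probability of attribute $x$ on the given prompt.

For the first claim, $\Budget$ draws fresh model outputs until $x$ has appeared $\kappa$ times, and returns the number $N$ of draws. Then $\mathbb E[N]=\sum_{x:p_x>0}p_x\cdot\kappa/p_x\le\kappa K$, and $\Generate$ makes at most $1+2N$ calls. Given $x$, the variable $N$ is a sum of $\kappa$ independent geometric variables. So an ideal run reaches step 4 with conditional probability
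\[\mathbb E\big[(1-p_x)^N\mid x\big]=\left(\frac{p_x(1-p_x)}{1-(1-p_x)^2}\right)^{\kappa}=\left(\frac{1-p_x}{2-p_x}\right)^{\kappa}\le2^{-\kappa}.\]

For the second claim, take $N=M$. Then $\mu\le\sum_xp_xe^{-Mp_x}\le K/(eM)$. An ideal run makes at most $\sum_{x:p_x>0}p_x/p_x\le K$ trials in expectation. The number of trials is efficiently computable and at most $M$. By (A2), its expectation in a real run on a fixed prompt differs negligibly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The idea is that each query to $H$ is aimed at a single attribute before its answer is seen, and is useful only if the answer is that attribute.

Sample $\msk$, a key $\dk_f$ for every $f\in\cF$, a uniform prompt $\pi\in\zo^\kappa$, and $y\gets\Generate(\msk,\pi)$. Let $X=\Cl(y)$, and let $W\in\zo^m$ consist of the first components of the first $m$ tokens. We make $\Generate$ query $H(\pi,W)$ before it returns, so it makes at most $T+1$ expected queries. Write $Y(w,v,x)$ for the string in the model's format with bits $r=(w,v)$ and with $x$ in the last $h$ tokens. Let $V\in\zo^{n-m}$ be uniform and independent, and put $A(x)=\{f\in\cF:f(x)=1\}$.

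\paragraph{Step 1: authorized keys accept.}
Apply undetectability with no keys. It gives $\Pr[X=x]\le p_x+\negl$, uniformly in $x$. It also shows that, with overwhelming probability, $y$ is a valid model output, since validity is efficiently testable. In that case $X=H(\pi,W)$.

For valid $y$, the string $Y(W,V,X)$ equals $y$ in cases (i) and (ii). In case (iii) it differs from $y$ in $\mathrm{Bin}(h,1/2)$ positions, which is less than $\delta n$ with overwhelming probability. An adversary with no keys can compute this string. Robustness and consistency therefore give
\begin{equation}\label{eq:accept}
\Pr\big[\Detect(\dk_f,Y(W,V,X))=1\text{ for all }f\in A(X)\big]\ge1-\beta-\negl.
\end{equation}

\paragraph{Step 2: unauthorized keys rarely react.}
Say that $f$ \emph{flags} $(w,v,x)$ if $\Detect(\dk_f,Y(w,v,x))$ accepts or queries $H$ at a point of the form $(\pi,\cdot)$. Let $Z$ consist of all keys, $\pi$, and the values of $H$ at other prompts. Whether $f$ flags a triple is determined by $Z$, because the run can be stopped at its first query to $(\pi,\cdot)$. Let $b_f(w)$ be the probability that $f$ flags $(w,v,x')$ for uniform $v$ and independent $x'\sim p$. We claim that there is a negligible $\nu>0$ such that, for all $f$,
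\begin{equation}\label{eq:flag}
\mathbb E\big[\mathbf 1\{f(X)=0\}\,b_f(W)\big]\le\nu.
\end{equation}

Consider a distinguisher that requests $\dk_f$ and submits a uniform challenge prompt. If the answer has an uncovered attribute, it reads off $w$, samples $v$ and $x'$, and accepts if $f$ flags $(w,v,x')$. Otherwise it rejects. Its acceptance probability in world $0$ is the left side of~\eqref{eq:flag}.

In world $1$, an uncovered answer can only be the plain model sample. Before conditioning on its attribute, the prefix $w$ of that sample is uniform and independent of $H$, $\pi$ and the keys. So the acceptance probability is at most the probability of flagging a triple that is independent of all these. On such a triple, the detector accepts with negligible probability, by soundness and consistency. It queries $(\pi,\cdot)$ with probability at most $\mathrm{poly}(\kappa)2^{-\kappa}$. This proves~\eqref{eq:flag}.

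Put $\theta=\sqrt\nu$ and $S(w)=\{f:b_f(w)>\theta\}$. By Markov's inequality, $S(W)\subseteq A(X)$ except with probability $|\cF|\theta$.

\paragraph{Step 3: each query has one target.}
With overwhelming probability, $\Setup$ and $\Issue$ never query $(\pi,\cdot)$. We count outcomes and queries only on this event. Given $Z$, the values $H(\pi,\cdot)$ are then independent samples from $p$.

Call a new query $(\pi,w)$ of $\Generate$ \emph{lucky} if some $f\notin S(w)$ flags $(w,V,H(\pi,w))$. Given $Z$ and the history of $\Generate$, the answer is fresh and $V$ is uniform. So the query is lucky with probability at most $|\cF|\theta$. The probability that any query is lucky is at most $(T+1)|\cF|\theta$, which is negligible.

Suppose that the event in~\eqref{eq:accept} holds, $y$ is valid, and no query is lucky. Every $f\in A(X)$ flags $(W,V,X)$, so $A(X)\subseteq S(W)$. By Step 2, the two sets are equal except with negligible probability. Since $\cF$ distinguishes attributes, at most one $x$ satisfies $A(x)=S(w)$. Call it the \emph{target} $g(w)$, and note that it is determined by $Z$ and $w$. We have shown that
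\[1-\beta-\negl\le\sum_xa_x,\qquad\text{where }a_x=\Pr[X=g(W)=H(\pi,W)=x].\]

\paragraph{Step 4: counting.}
Let $t_x$ be the expected number of new queries with target $x$, and put $J=\lceil T\rceil+1$. Then $\sum_xt_x\le J$. A query with target $x$ returns $x$ with probability $p_x$, so $a_x\le t_xp_x$. Step 1 gives $a_x\le p_x+\negl$.

If $p$ has fewer than $J$ attributes in its support, the theorem is trivial. Otherwise let $\lambda>0$ be the $J$th largest value of $p_x$. For $x$ outside the $J$ likeliest attributes, $a_x\le\lambda t_x$. For $x$ among them,
\[a_x=\frac{\lambda}{p_x}a_x+\Big(1-\frac{\lambda}{p_x}\Big)a_x\le\lambda t_x+p_x-\lambda+\negl.\]
Summing over $x$ gives
\[\sum_xa_x\le\lambda\sum_xt_x+\topm_J(p)-J\lambda+J\cdot\negl\le\topm_J(p)+\negl.\]
Together with Step 3, this proves the theorem.\qed

\end{document}
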